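# Breakdown and the oracle property in weighted rank regression for longitudinal data: a counterexample, a sharp bound and a repair

Claude

*Autonomous unpublished manuscript*

**Abstract**
Outliers in longitudinal data can be handled by minimizing a penalized Wilcoxon dispersion whose pair weights come from a pilot fit. We study how much robustness such weights can supply without the pilot entering the limit law. We assume a fixed dimension $p$, equal cluster sizes, and covariates and errors that are independent and have densities satisfying mild conditions. There are four results. (1) The high-breakdown rank (HBR) weight, reported to give a 50% breakdown point, lets two records carry the estimate to infinity, even with a least trimmed squares pilot. (2) Residual-based weights add a matrix multiple of the pilot's error to the first-order expansion. For HBR this matrix is nonsingular when the errors are symmetric and all moments are finite. (3) Consider fixed, bounded, smooth, symmetric weight functions of two covariate vectors and two residuals standardized by the median and MAD. The pilot term vanishes for all designs and error laws exactly when the residuals enter through their sum. At spherical designs we find the exact supremum of the breakdown points of these weights. It equals $1/2$ only for $p\le3$ and decays like $p^{-1/4}$. (4) Calibrating one scalar to the data removes this limit. The resulting estimator is still a single weighted $L_1$ fit, inherits the pilot's breakdown point up to $1/2$, and has the oracle property for every pilot with error $o_p(N^{-1/4})$, where $N$ is the number of subjects.

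**Keywords** Breakdown point · Correlated data · Oracle property · Pilot estimator · Rank-based method

## 1 Introduction

Rank regression (Jaeckel 1972) resists outlying responses and does not need symmetric errors. Jung and Ying (2003) and Wang and Zhao (2008) adapted it to clustered data. It is sensitive to outlying covariates, and the usual remedy is to weight each pair of residuals. Naranjo and Hettmansperger (1994) used generalized rank (GR) weights, which depend on the covariates only. As with generalized M-estimators (Maronna et al. 1979), the breakdown point falls as the dimension grows. Chang et al. (1999) introduced the HBR weight, which also uses the residuals of a pilot fit. They reported a 50% breakdown point and a limiting covariance that does not involve the pilot; see also Hettmansperger and McKean (2011, Sect. 3.12).

Wang and Li (2009) combined covariate weights with the SCAD penalty of Fan and Li (2001). Fu et al. (2020) extended this approach to longitudinal data with either GR or HBR weights, and stated an oracle property whose proof treats the weights as given. Wang et al. (2026) stated an oracle property for a reweighted mixed model under an assumption that limits the effect of estimating the weights.

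That effect can be substantial. He and Portnoy (1992) showed that reweighted least squares converges at the rate of its pilot; see also Welsh and Ronchetti (2002). Known ways to remove the pilot from the limit law include a Newton step (Jurečková and Portnoy 1987; Simpson et al. 1992), a second nonconvex fit (Yohai 1987; Čížek 2013), and, at normal errors, an adaptive cutoff (Gervini and Yohai 2002). These results do not say what one convex weighted rank fit can achieve over all error laws.

In this paper we address that question for the objective of Fu et al. (2020), with equal cluster sizes and under the conditions in the Appendix. Section 2 derives the pilot term and characterizes the fixed smooth weights for which it always vanishes. It then finds their best breakdown point at spherical designs, and constructs a calibrated weight that escapes this bound. Section 3 shows that the HBR weight guarantees neither a high breakdown point nor the oracle property. Section 4 concludes, and the Appendix contains the proofs.

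## 2 Methodology

Subject $i=1,\dots,N$ contributes $n$ records $(X_{ik},Y_{ik})$, so there are $M=nN$ records. The model is
$$Y_{ik}=X_{ik}^T\beta+e_{ik},$$
with the intercept absorbed in the error. In each record, the covariate vector has law $G$ and is independent of the error, which has law $F$ and density $f$. Records of the same subject may be dependent. The first $d$ coordinates of $\beta\in\mathbb R^p$ are nonzero and the rest are zero. Subscripts 1 and 2 refer to these two blocks.

### 2.1 Weights computed from a pilot fit

Write $\operatorname{av}$ for the average over pairs of records $(X,Y),(X',Y')$ from different subjects. Put $\Delta=X-X'$ and $\xi=e-e'$. Given a pilot $\hat\beta^0$, let $\hat r=Y-X^T\hat\beta^0$. The estimator $\hat\beta$ minimizes
$$Q_N(\gamma)=\operatorname{av}\{\hat b\,|Y-Y'-\Delta^T\gamma|\}+\sum_{s=1}^pP'_\lambda(|\hat\beta^0_s|)\,|\gamma_s|. \tag{1}$$
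The SCAD derivative $P'_\lambda$ equals $\lambda$ on $[0,\lambda]$, decreases linearly to zero at $a\lambda$, where $a>2$, and is zero thereafter. With equal cluster sizes the subject weights of Fu et al. (2020) are constant, so (1) is their objective up to the normalization of the first term.

The pair weight is $\hat b=b_{\hat\eta}(X,X',\hat r,\hat r')$, where $\hat\eta$ collects auxiliary estimates such as a scale. For example, the HBR weight (Chang et al. 1999; Terpstra and McKean 2005) is
$$\hat b=\min\left\{1,\ \frac{\hat c\,\hat\sigma^2\,m(X)\,m(X')}{|\hat r-\hat\alpha|\,|\hat r'-\hat\alpha|}\right\},\qquad m(x)=\min\left\{1,\frac{\chi^2_{0.95}(p)}{(x-\hat\mu)^T\hat S^{-1}(x-\hat\mu)}\right\}. \tag{2}$$
Here $\hat\alpha$ is the pilot intercept, $\hat c$ and $\hat\sigma$ are positive, $\hat S$ is positive definite, and a minimum equals one when its denominator is zero.

### 2.2 Asymptotic properties

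Let $\eta_0$ be the limit of $\hat\eta$, and put $b=b_{\eta_0}$. Define
$$\dot b(x,x',r,r')=\operatorname{sign}(r-r')\,(\partial_r-\partial_{r'})\,b(x,x',r,r').$$
This is the rate at which the weight changes as two residuals move apart with their sum fixed. When arguments are omitted, $b$ and $\dot b$ are evaluated at $(X,X',e,e')$. Set
$$S_N=\sqrt N\operatorname{av}(b\,\Delta\operatorname{sign}\xi),\qquad K=-\tfrac12E(\dot b\,\Delta\Delta^T),$$
$$D=2E\Big\{\Delta\Delta^T\int b(X,X',r,r)f(r)^2\,dr\Big\}.$$

**Theorem 1** Assume conditions C1–C5 in the Appendix and $\hat\beta^0-\beta=O_p(N^{-1/2})$.

(a) **Sparsity**: $P(\hat\beta_2=0)\to1$.

(b) **Expansion**: $S_N$ is asymptotically centered normal, and
$$\sqrt N(\hat\beta_1-\beta_1)=D_{11}^{-1}\big[S_N+K\sqrt N(\hat\beta^0-\beta)\big]_1+o_p(1). \tag{3}$$

By the *oracle property* we mean sparsity together with (3) without the pilot term. This is the behavior obtained when the support is known and the weights are computed from the true errors. It holds for every support and every root-$N$ consistent pilot if and only if $K=0$.

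### 2.3 The best breakdown point of pilot-free weights

Standardize the pilot residuals as $t=(r-\alpha)/\sigma$, where $\alpha$ is their median and $\sigma$ is their median absolute deviation (MAD). Let $\mathcal W$ be the class of functions $b(x,x',t,t')\ge0$ such that:

- $b$, $\partial_tb$ and $\partial_{t'}b$ are bounded and continuous;
- $b$ is symmetric in $(x,x')$ and, separately, in $(t,t')$;
- $b(x,x',0,0)>0$ for all $x,x'$.

Call $b\in\mathcal W$ *pilot-free* if $K=0$ for all $G$ and $F$ satisfying C2. GR weights with a fixed center and scatter are examples.

Let $P_0$ be the law of a clean record. Let $P=(1-\varepsilon)P_0+\varepsilon H$, where $\varepsilon<1/2$ and $H$ is any law with a finite first moment. For a pilot value $\beta^0$, the population dispersion is
$$L_P(\gamma)=E_{P\otimes P}\big[b\,\{|Y-Y'-\Delta^T\gamma|-|Y-Y'-\Delta^T\beta^0|\}\big],$$
with the median and MAD computed under $P$. We say that $b$ *resists* $\varepsilon$ if the minimizers of $L_P$ exist and are bounded uniformly over $H$ and over $\beta^0$ in any bounded set. The breakdown point of $b$ is the supremum of such $\varepsilon$.

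Let $U=\Delta/\|\Delta\|$ for a clean pair. Let $A^+$ and $A^-$ be the maximum and minimum of $E|v^TU|$ over unit vectors $v$, and define
$$\varepsilon^*(A)=\min\left\{\frac12,\ \frac{\sqrt{2A}}{1+\sqrt{2A}}\right\}.$$

**Theorem 2** Assume C1 and C2.

(a) **Characterization**: $b\in\mathcal W$ is pilot-free if and only if it depends on $(t,t')$ only through $t+t'$.

(b) **Bound**: If a pilot-free $b\in\mathcal W$ resists $\varepsilon$, then $\varepsilon\le\varepsilon^*(A^+)$. This remains true if resistance is required only at $\beta^0=\beta$.

(c) **Sharpness**: Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For every $\varepsilon<\varepsilon^*(A^-)$ and all sufficiently large $c$, the pilot-free weight
$$b=\frac{\psi\{(t+t')/c\}}{\max(\|x-x'\|,\,1/c)} \tag{4}$$
resists $\varepsilon$.

For a spherically symmetric design, such as the standard normal,
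$$A^+=A^-=A_p=\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma\{(p+1)/2\}}.$$
The supremum of the breakdown points of pilot-free weights is then exactly $\varepsilon^*(A_p)$.

| $p$ | 1, 2, 3 | 4 | 8 | 50 | $p\to\infty$ |
|---|---|---|---|---|---|
| $\varepsilon^*(A_p)$ | 0.500 | 0.480 | 0.433 | 0.323 | $\sim\{8/(\pi p)\}^{1/4}$ |

No design satisfying C2 avoids this decay. When $\Delta$ has a density, some invertible linear change of the covariates gives $E(UU^T)=I/p$ (Tyler 1987; Dümbgen 1998), and hence $A^+\le p^{-1/2}$. Such a change preserves the pilot-free class, so $\varepsilon^*(p^{-1/2})$ is always an upper bound.

### 2.4 A calibrated weight

Theorem 2 concerns one function that must give $K=0$ for all error laws. We now adjust the function so that the sample average of $\dot b$ is zero. This is an instance of the orthogonality principle of Neyman (1959).

Fix $0<\kappa<1/3$. Following the $Q_n$ scale of Rousseeuw and Croux (1993), let $\hat\sigma$ be the smallest $s$ with $\operatorname{av}1(|\hat r-\hat r'|\le s)\ge1/4$. If $\hat\sigma=0$, return the pilot. Otherwise put $z=|\hat r-\hat r'|/\hat\sigma$ and
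$$\hat q=\frac{\operatorname{av}\{(1+\kappa z)^{-2}1(z\le1)\}}{\operatorname{av}\{(1+\kappa z)^{-2}\}},\qquad \hat\theta=\frac{\kappa}{\hat q-\kappa(1-\hat q)}.$$
Use in (1) the weight
$$\hat b=\phi_{\hat\theta}(z),\qquad \phi_\theta(z)=\frac{1+\theta\min(z,1)}{1+\kappa z}. \tag{5}$$
It rises before it falls, and $\hat\theta$ balances the two parts. It needs no density estimate and no symmetry of the errors.

Let $\sigma_0$ and $\theta_0$ be the corresponding quantities computed from the law of $\xi$. Put $\Sigma=\operatorname{Var}(X)$ and
$$h(r)=E\{\phi_{\theta_0}(|r-e'|/\sigma_0)\operatorname{sign}(r-e')\},\qquad V=\operatorname{Var}\Big\{\frac1n\sum_{k=1}^n(X_{ik}-EX)\,h(e_{ik})\Big\},$$
$$\Omega_\kappa=\frac{\Sigma_{11}^{-1}V_{11}\Sigma_{11}^{-1}}{4(\int f^2)^2}.$$
Taking $h=2F-1$ gives the covariance $\Omega_0$ of the unweighted oracle Wilcoxon estimator.

**Theorem 3** Assume C1 and C2, and use the weight (5).

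(a) **Robustness**: For each $\varepsilon<1/2$ there is a constant $C$, depending on $\varepsilon$, $\kappa$ and $P_0$, such that the following holds with probability tending to one. For every replacement of at most $\varepsilon M$ records, every pilot value and every $\lambda\in[0,1]$, all minimizers of (1) satisfy
$$\|\hat\beta-\hat\beta^0\|\le C(1+\|\hat\beta^0\|)^2.$$

(b) **Oracle property**: If the data are uncontaminated, C5 holds and $\hat\beta^0-\beta=o_p(N^{-1/4})$, then $P(\hat\beta_2=0)\to1$ and $\sqrt N(\hat\beta_1-\beta_1)\to N(0,\Omega_\kappa)$ in distribution.

(c) **Efficiency**: $\Omega_\kappa\to\Omega_0$ as $\kappa\to0$. Suppose also that a subject's covariates are jointly independent of its errors, and that across visits either the covariates are uncorrelated or the errors are independent. Then, for every $F$ satisfying C2,
$$\Omega_\kappa\preceq(1-3\kappa)^{-2}\,\Omega_0.$$

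Part (b) turns a cube-root pilot into a root-$N$ estimator, in contrast to reweighted least squares. Under the assumptions of (c), $\kappa=0.01$ retains at least 94% of the Wilcoxon efficiency at every such error law.

## 3 Study of the HBR weight

The minimum in (2) is taken after the two residuals are multiplied. One sufficiently small residual therefore gives full weight to a pair, however extreme the other record is. This is the source of the first failure below.

The records are in *general position* if any $p+1$ covariate vectors are affinely independent and no $p+2$ records lie on a hyperplane.

**Theorem 4** Use the weight (2).

(a) **Breakdown**: Let $N\ge2$ and let $\lambda\ge0$ lie in a bounded set. Whatever admissible values $\hat c,\hat\sigma,\hat\mu,\hat S$ take, replacing two records can make all minimizers of (1) arbitrarily large in each of these cases:

1. The records are in general position, and $(\hat\alpha,\hat\beta^0)$ is the least trimmed squares fit (Rousseeuw 1984) retaining $J$ records, where $p+3\le J\le M-2$.
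2. The pilot intercept is continuous in the responses and stays bounded when two records are replaced.

One record suffices if $n=1$, $M\ge3$ is odd, $\hat\alpha$ is the median residual, and the pilot slope stays bounded when one record is replaced.

(b) **Pilot dependence**: Assume C1 and C2, that $X$ and $e$ have all moments, and that $f$ is symmetric about $\alpha_0$. Suppose that, in probability, $\hat\alpha\to\alpha_0$, $\hat\mu$ converges to a constant, $\hat c\hat\sigma^2$ to a positive constant, and $\hat S$ to a constant positive definite matrix. Then C3 and C4 hold, and $K$ is positive definite.

Thus the finite-sample breakdown point with the weight (2) can be as low as $2/M$ although the pilot's is near $1/2$. This includes independent, unpenalized data. In the setting of (b) and Theorem 1, adding $v/\sqrt N$ to the active block of the pilot shifts (3) by $D_{11}^{-1}K_{11}v$, which is nonzero for $v\ne0$. An oracle theorem for given weights therefore does not carry over to estimated HBR weights.

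## 4 Conclusion

Within $\mathcal W$, removing the pilot from the limit law has an exact cost at spherical designs: the best breakdown point is $\varepsilon^*(A_p)$. The calibrated weight (5) avoids this cost and keeps the linear-programming form of the estimator.

The results have limits. Theorem 2 does not cover nonsmooth weights or weights that adapt to further features of the sample, and the weight (4) is not affine equivariant. Theorem 4(a) is a worst-case statement, and Theorem 4(b) does not say that the pilot term is numerically large. We have not studied unequal cluster sizes, growing dimension, or performance in simulations.

## Appendix

**C1** Subjects are independent and identically distributed, $n$ and $p$ are fixed, and every $(X_{ik},e_{ik})$ has law $G\otimes F$.

**C2** $G$ has a density and finite fourth moments. The density $f$ is bounded, continuous and positive.

**C3** The finite-dimensional estimate $\hat\eta$ tends to $\eta_0$ in probability. For $\eta$ near $\eta_0$, the functions $b_\eta$ are nonnegative, continuous and uniformly bounded. They are symmetric in $(x,x')$ and, separately, in $(r,r')$. For all $x,x'$ there is an $r$ with $b_{\eta_0}(x,x',r,r)>0$.

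**C4** Near $(0,\eta_0)$, the map $(\delta,\eta)\mapsto b_\eta(x,x',e-x^T\delta,e'-x'^T\delta)$ has a Lipschitz constant $\Lambda(x,x',e,e')$ that is locally bounded and satisfies $E(\Lambda^2\|\Delta\|^2)<\infty$. For almost every $(x,x',r,r')$, the weight is continuously differentiable in $(r,r',\eta)$ near $(r,r',\eta_0)$.

**C5** $\lambda\to0$, $\sqrt N\lambda\to\infty$ and $\hat\beta^0-\beta=o_p(\lambda)$.

Conditions C2 and C3 make $D$ positive definite. We use two standard facts.

**F1** Suppose U-statistic kernels are indexed by a bounded Euclidean set, are square integrable, and are Lipschitz in the index with a square-integrable constant. Then the centered U-process, multiplied by $\sqrt N$, is stochastically equicontinuous (Nolan and Pollard 1988; Sherman 1994).

**F2** Random convex functions on $\mathbb R^p$ that converge pointwise in probability to a finite deterministic function converge uniformly on compact sets in probability (Pollard 1991).

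Averages of fixed kernels under $\operatorname{av}$ are U-statistics in the subjects. Put $\hat\delta=\hat\beta^0-\beta$ and
$$\Psi(\delta,\eta)=E\{b_\eta(X,X',e-X^T\delta,e'-X'^T\delta)\,\Delta\operatorname{sign}\xi\}.$$
Exchanging $e$ and $e'$ shows that $\Psi(0,\eta)=0$. In particular, $S_N$ is asymptotically centered normal by the central limit theorem for U-statistics.

**Lemma 1** Assume C1–C5 and that $W_N=S_N+\sqrt N\Psi(\hat\delta,\hat\eta)$ is $O_p(1)$. Then $P(\hat\beta_2=0)\to1$ and $\sqrt N(\hat\beta_1-\beta_1)=D_{11}^{-1}(W_N)_1+o_p(1)$.

**Proof** As in Knight (1998), write $|y-s|-|y|=-s\operatorname{sign}y+\rho(y,s)$. For $y\ne0$, $\rho(y,s)$ equals $2|s-y|$ when $y$ is between $0$ and $s$, and is zero otherwise. Hence $\int\rho\,dy=s^2$ and $\int\rho^2dy=4|s|^3/3$.

Fix $u$, put $\rho_N=\rho(\xi,\Delta^Tu/\sqrt N)$, and define
$$T_N(u)=N\operatorname{av}\{\hat b\,(|\xi-\Delta^Tu/\sqrt N|-|\xi|)\}=-u^T\sqrt N\operatorname{av}(\hat b\,\Delta\operatorname{sign}\xi)+N\operatorname{av}(\hat b\rho_N).$$
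By F1, the first term is $-u^TW_N+o_p(1)$.

The mean of $N\operatorname{av}(b\rho_N)$ tends to $u^TDu/2$, because $b$ and $f$ are bounded and continuous. Its variance is $O(NE\rho_N^2)=O(N^{-1/2})$.

To replace $b$ by $\hat b$, choose constants $\nu_N\downarrow0$ such that $|\hat b-b|\le\min(C,\nu_N\Lambda)$ for all pairs with probability tending to one. Consider $NE\{\rho_N\min(C,\nu_N\Lambda)\}$. The region where $\|X\|,\|X'\|,|e|,|e'|\le B$ contributes $O(\nu_N)$. Integrating out one error shows that its complement contributes at most a constant times
$$E\{\|\Delta\|^2\,1(\|X\|+\|X'\|+|e|>B)\}.$$
This tends to zero as $B\to\infty$. By F2,
$$T_N(u)=-u^TW_N+\tfrac12u^TDu+o_p(1)$$
uniformly on compact sets. By convexity, every minimizer $\check u$ of $T_N$ on $\{u_2=0\}$ satisfies $\check u_1=D_{11}^{-1}(W_N)_1+o_p(1)$.

By C5, with probability tending to one,
$$N\{Q_N(\beta+u/\sqrt N)-Q_N(\beta)\}=T_N(u)+\sqrt N\lambda\|u_2\|_1.$$
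The convex function $T_N$ is $O_p(1)$ on compact sets, so its Lipschitz constant near $\check u$ is $O_p(1)$. Since $\sqrt N\lambda\to\infty$, every nearby point with $u_2\ne0$ has a strictly larger penalized value than $\check u$, with probability tending to one. Convexity then makes $\check u$ a global minimizer and excludes minimizers with $u_2\ne0$. ∎

**Proof of Theorem 1** By C4, dominated convergence and $\Psi(0,\eta)=0$, as $(\delta,\eta)\to(0,\eta_0)$,
$$\Psi(\delta,\eta)=-E\{\Delta\,(X\partial_rb+X'\partial_{r'}b)^T\operatorname{sign}\xi\}\,\delta+o(\|\delta\|).$$
Exchanging $e$ and $e'$ exchanges the two derivatives and reverses $\operatorname{sign}\xi$. Averaging the two expressions gives $\Psi(\delta,\eta)=K\delta+o(\|\delta\|)$. Now apply Lemma 1. ∎

**Proof of Theorem 2(a)** A function of $t+t'$ has $\dot b=0$, which proves sufficiency.

For necessity, compute $\dot b$ in the standardized variables. It is bounded and continuous, since $(\partial_t-\partial_{t'})b$ vanishes on $t=t'$ by symmetry. Fix $x\ne x'$. Let $G$ be uniform on two shrinking balls of equal radius around these points. Then $K=0$ gives
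$$\iint\dot b(x,x',t,t')\,dF(t)\,dF(t')=0 \tag{6}$$
for every $F$ satisfying C2 with median 0 and MAD 1.

Let $F_0$ be uniform on $\{-1,0,1\}$, let $F_1$ be any law, and put $F_s=(1-s)F_0+sF_1$. For $0\le s<1/4$, $F_s$ has unique median 0 and unique MAD 1. Convolve it with a normal law of vanishing variance and restandardize. The resulting laws satisfy (6) and converge weakly to $F_s$, so (6) holds for $F_s$.

The left side of (6) is a polynomial in $s$, so it also vanishes at $s=1$. Take $F_1$ uniform on $\{t,t'\}$. Since $\dot b$ is symmetric and vanishes on the diagonal, $\dot b(x,x',t,t')=0$. Thus $b$ is constant on each line $t+t'=\text{constant}$. Continuity extends this to $x=x'$. ∎

**Proof of Theorem 2(b)** Suppose that $b$ resists $\varepsilon\in(0,1/2)$ at $\beta^0=\beta$. Draw two independent clean records, and let $H$ put mass $1/2$ on each of
$$(X_1,\,Y_1+R),\qquad(X_2,\,Y_2-R).$$
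Put $U=(X_1-X_2)/\|X_1-X_2\|$.

The minimizers of $L_P$ are uniformly bounded, $L_P(\beta)=0$, and $L_P$ has Lipschitz constant at most $C(1+\|X_1\|+\|X_2\|)$. Averaging over the two records gives a constant $C'$ such that
$$E\,L_P(\beta+sU)\ge-C'\qquad\text{for all }R,s>0. \tag{7}$$

Fix $s$ and let $R\to\infty$. For each draw, the residual median eventually equals the median $\alpha_0$ of $F$. The MAD eventually equals the $1/\{2(1-\varepsilon)\}$ quantile of $|e-\alpha_0|$. Each summand of $L_P$ is bounded in absolute value by $Cs\|\Delta\|$, so using these two constants changes the expectation by $o(1)$. By (a), the weight is then a fixed function $\omega(x,x',r+r')$. Put
$$\mu=E\{\omega(X_1,X_2,e_1+e_2)\,\|X_1-X_2\|\}.$$
We have $\mu>0$ because $f>0$ and $b(x,x',0,0)>0$. An atom paired with itself contributes zero, and three kinds of pairs remain.

*Two clean records.* They are independent of $U$, so they contribute at most $(1-\varepsilon)^2sA^+\mu$.

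*The two different atoms.* This pair has probability $\varepsilon^2/2$. The shifts cancel in the weight, and the residual difference is $2R+e_1-e_2$. The contribution tends to $-\varepsilon^2s\mu/2$.

*An atom and a clean record $(X_3,Y_3)$.* Let $g(x)=E\{(x-X)/\|x-X\|\}$ be the spatial rank function. It is the gradient of the convex function $E\|x-X\|$, and so it is monotone. Also $E(U\mid X_1)=g(X_1)$ and $E(U\mid X_2)=-g(X_2)$. By dominated convergence, the two atoms contribute, one for each choice of sign,
$$-\varepsilon(1-\varepsilon)\,s\,E\{\omega(X_1,X_3,e_1+e_3\pm R)\,g(X_1)^T(X_1-X_3)\}+o(1).$$
Exchanging the labels 1 and 3 shows that this expectation equals
$$\tfrac12E\big[\omega(X_1,X_3,e_1+e_3\pm R)\,\{g(X_1)-g(X_3)\}^T(X_1-X_3)\big]\ge0.$$
These contributions are therefore at most $o(1)$.

Now (7) gives $s\mu\{(1-\varepsilon)^2A^+-\varepsilon^2/2\}\ge-C'$ for every $s>0$. Hence $\varepsilon^2\le2A^+(1-\varepsilon)^2$, which is the claim. ∎

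**Proof of Theorem 2(c)** We first bound the standardized clean residuals. Let $\delta=\beta^0-\beta$, $w=(1,-\delta^T,-\alpha)^T$ and $Z=(e,X^T,1)^T$, so that a clean record has $t=w^TZ/\sigma$. The definition of the MAD gives
$$P_0(|w^TZ|\le\sigma)\ge\frac{1/2-\varepsilon}{1-\varepsilon}>0.$$
No hyperplane has positive probability, so compactness of the sphere gives $\sup_{\|v\|=1}P_0(|v^TZ|\le\tau)\to0$ as $\tau\to0$. Hence $\sigma\ge\tau\|w\|$ for some $\tau>0$ that does not depend on $H$ or $\beta^0$. Clean records therefore satisfy $|t|\le\|Z\|/\tau$. Put
$$\zeta_c=2P_0(\|Z\|>c\tau/2)+(P_0\otimes P_0)(\|\Delta\|<1/c),$$
which tends to zero as $c\to\infty$.

Take $\gamma=\beta^0+sv$ with $\|v\|=1$ and $s\ge0$. The weight (4) satisfies $b\le c$ and $b\|\Delta\|\le1$, and it vanishes unless $|t+t'|\le2c$. Consider a pair of positive weight.

- If $\min(|t|,|t'|)\le c$, then $|t-t'|\le4c$. The summand of $L_P$ is at least $sb|v^T\Delta|-8c^2\sigma$.
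- Otherwise $t$ and $t'$ have opposite signs. Such pairs have probability at most $\frac12P(|t|>c)^2\le\frac12(\varepsilon+\zeta_c)^2$, and their summands are at least $-s$.

Clean pairs with $|t|,|t'|\le c/2$ and $\|\Delta\|\ge1/c$ have $b|v^T\Delta|=|v^TU|$. Consequently
$$L_P(\beta^0+sv)\ge s\big\{(1-\varepsilon)^2(A^--\zeta_c)-\tfrac12(\varepsilon+\zeta_c)^2\big\}-8c^2\sigma.$$
The coefficient of $s$ is positive for large $c$. Since $L_P(\beta^0)=0$, minimizers exist and lie within a fixed multiple of $\sigma$ from $\beta^0$.

Finally, for $\beta^0$ in a bounded set, choose $B$ so that $(1-\varepsilon)P_0(|Y-X^T\beta^0|\le B)>1/2$ throughout that set. Then $|\alpha|\le B$ and $\sigma\le2B$. ∎

**Lemma 2** For every sample with $\hat\sigma>0$,
$$\kappa\le\hat\theta\le\frac{4\kappa}{1-3\kappa},\qquad \frac1{1+\kappa z}\le\phi_{\hat\theta}(z)\le\frac1{1-3\kappa},\qquad z\phi_{\hat\theta}(z)\le\frac{1+\hat\theta}\kappa.$$
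Moreover $\operatorname{av}\phi'_{\hat\theta}(z)=0$, with the derivative taken from the right at 0 and from the left at 1. The same statements hold for the population quantities.

**Proof** At least a quarter of the pairs have $z\le1$, and $(1+\kappa z)^{-2}$ is decreasing. So $1/4\le\hat q\le1$, which bounds $\hat\theta$. Next,
$$\phi'_\theta(z)=\frac{(\theta-\kappa)\,1(z\le1)-\kappa(1+\theta)\,1(z>1)}{(1+\kappa z)^2}.$$
Its average is zero exactly when $(\theta-\kappa)\hat q=\kappa(1+\theta)(1-\hat q)$, that is, when $\theta=\hat\theta$. The maximum of $\phi_{\hat\theta}$ is $\phi_{\hat\theta}(1)=(1+\hat\theta)/(1+\kappa)\le1/(1-3\kappa)$. The other bounds follow directly from (5). ∎

**Proof of Theorem 3(a)** Choose $\zeta>0$ with
$$\varepsilon^2+3\zeta<\tfrac14<(1-\varepsilon-\zeta)^2-2\zeta,$$
and let $N>1/\zeta$. The law $P_0$ has a density. By the Glivenko–Cantelli theorem for slabs, applied to each visit separately, there are $\tau,B>0$ such that the following hold with probability tending to one:

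- every slab of half-width $\tau$ in $\mathbb R^{p+1}$ contains at most $\zeta M$ original records;
- at most $\zeta M$ original records have norm above $B$.

Work on this event. A proportion among between-subject pairs differs by at most $1/N$ from the corresponding proportion among all $M^2$ ordered pairs.

Given one record, the condition $|\hat r-\hat r'|\le\tau$ confines the other to a slab of half-width at most $\tau$. Such pairs have proportion at most $\varepsilon^2+3\zeta<1/4$, so $\hat\sigma\ge\tau$.

Fix a unit vector $v$. Consider the pairs of unreplaced records with norms at most $B$ and $|v^T\Delta|>\tau$. Their proportion is at least $(1-\varepsilon-\zeta)^2-2\zeta>1/4$. They satisfy $|\hat r-\hat r'|\le\bar\sigma$, where $\bar\sigma=2B(1+\|\hat\beta^0\|)$. Hence $\hat\sigma\le\bar\sigma$. For $s\ge0$, Lemma 2 gives
$$Q_N(\hat\beta^0+sv)\ge\frac{s\tau-\bar\sigma}{4(1+\kappa\bar\sigma/\tau)},\qquad Q_N(\hat\beta^0)\le\frac{\bar\sigma(1+\hat\theta)}{\kappa}+pa\lambda^2.$$
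Comparing these at a minimizer proves the bound. ∎

**Proof of Theorem 3(b)** Halfspaces in $(\xi,\Delta)$ form a Vapnik–Chervonenkis class. A U-statistic is an average of means over $\lfloor N/2\rfloor$ disjoint pairs of subjects. Jensen's inequality therefore bounds the uniform deviation over halfspaces by $O_p(N^{-1/2})$. Also, $\xi$ has a bounded density and is independent of $\Delta$. Hence the Kolmogorov distance between the empirical law of $\hat r-\hat r'=\xi-\Delta^T\hat\delta$ and the law of $\xi$ is
$$O_p(N^{-1/2}+\|\hat\delta\|). \tag{8}$$
The lower quartile of $|\xi|$ is unique, so $(\hat\sigma,\hat\theta)\to(\sigma_0,\theta_0)$ in probability. Conditions C3 and C4 hold with $\eta=(\sigma,\theta)$ and $\Lambda=C(1+\|\Delta\|)$.

Put $g_\eta(y)=\phi_\theta(|y|/\sigma)$. Its derivative has uniformly bounded variation for $\eta$ near $\eta_0$, so
$$\int|g_\eta(y-s)-g_\eta(y)+sg_\eta'(y)|\,dy\le Cs^2.$$
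With $\ell(\eta)=E\phi'_\theta(|\xi|/\sigma)$, it follows that, uniformly near $\eta_0$,
$$\Psi(\delta,\eta)=-2\sigma^{-1}\ell(\eta)\,\Sigma\delta+O(\|\delta\|^2).$$

The function $y\mapsto\phi'_\theta(|y|/\sigma)$ also has uniformly bounded variation, and its empirical mean is zero at $\hat\eta$ by Lemma 2. Thus (8) gives $\ell(\hat\eta)=O_p(N^{-1/2}+\|\hat\delta\|)$, and
$$\sqrt N\,\Psi(\hat\delta,\hat\eta)=O_p(\|\hat\delta\|+\sqrt N\|\hat\delta\|^2)=o_p(1).$$
Since $\phi_\theta(0)=1$, we have $D=4\Sigma\int f^2$. The Hoeffding projection gives $S_N\to N(0,4V)$. Lemma 1 completes the proof. ∎

**Proof of Theorem 3(c)** The scale $\sigma_0$ does not depend on $\kappa$. By Lemma 2, $\phi_{\theta_0}\to1$ pointwise and boundedly as $\kappa\to0$. Hence $h\to2F-1$ boundedly and $\Omega_\kappa\to\Omega_0$.

Since $Eh(e)=0$, the additional assumptions give $V=\Sigma\,Eh(e)^2/n$. Thus $\Omega_\kappa=3Eh(e)^2\,\Omega_0$. By antisymmetry and Lemma 2,
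$$Eh(e)^2=\tfrac12E\big[\phi_{\theta_0}(|\xi|/\sigma_0)\operatorname{sign}\xi\,\{h(e)-h(e')\}\big]\le\frac{E|h(e)-h(e')|}{2(1-3\kappa)}.$$
Let $\mathcal Q$ be the quantile function of $h(e)$. The classical bound for Gini's mean difference is
$$E|h(e)-h(e')|=2\int_0^1(2u-1)\mathcal Q(u)\,du\le\frac2{\sqrt3}\{Eh(e)^2\}^{1/2}.$$
Together these give $3Eh(e)^2\le(1-3\kappa)^{-2}$. ∎

**Proof of Theorem 4(a)** Replace one record by $(Rv,R^2)$, where $\|v\|=1$. Suppose that all other records stay bounded as $R\to\infty$, and that some record of another subject has $\hat r=\hat\alpha$. The pair formed by that record and the outlier has weight one.

Fix $B$. For large $R$ and all $\|\gamma\|\le B$, the outlier's residual at $\gamma$ exceeds every other residual. Each pair containing the outlier then has directional derivative $-\hat b\,(R-v^TX')\le0$ along $v$. For the pair of weight one, this is $-R+O(1)$. The remaining pairs and the penalty have bounded directional derivatives. So for large $R$ no point with $\|\gamma\|\le B$ is a minimizer. It remains to produce the zero residual.

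*Case 1.* Choose a second record to replace, in another subject. Let $(\alpha^*,\gamma^*)$ minimize the sum of the $J-1$ smallest squared residuals of the $M-2$ remaining originals, and let $m^*$ be the minimum. Replace the second record by $(0,\alpha^*)$. The trimmed sum of $J$ squared residuals in the new sample then has minimum at most $m^*$.

Any minimizing fit retains at least $J-2\ge p+1$ originals. By general position it is bounded uniformly in $R$, so for large $R$ it trims the outlier. If it retained $J$ originals, their largest squared residual would be positive by general position, and the sum would exceed $m^*$. It therefore retains the planted record and $J-1$ originals. The latter contribute at least $m^*$, so the planted record has residual zero.

*Case 2.* Replace a record of another subject by $(0,y)$. Its centered residual $y-\hat\alpha$ is continuous in $y$, and $|\hat\alpha|\le C$ uniformly in $y$ and $R$. It therefore vanishes for some $y\in[-C,C]$.

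*One record.* With $M$ odd, some residual equals the median. The outlier's residual tends to infinity, so for large $R$ this is the residual of an original record. ∎

**Proof of Theorem 4(b)** Take $\alpha_0=0$ without loss of generality, and let $\eta=(\alpha,c\sigma^2,\mu,S)$. The weight can be written as
$$\Big[\max\Big\{1,\ \frac{|r-\alpha|\,|r'-\alpha|}{c\sigma^2m(x)m(x')}\Big\}\Big]^{-1}.$$
It is symmetric, piecewise smooth and Lipschitz with a polynomially bounded $\Lambda$. Hence C3 and C4 hold.

At $\eta_0$ we have $\partial_rb=-\operatorname{sign}(r)|\partial_rb|$, and $|\partial_rb|$ is even in $r'$. By symmetry in the two errors,
$$K=E\{\Delta\Delta^T\,|\partial_rb|\operatorname{sign}(e)\operatorname{sign}(e-e')\}.$$
On $\{|e|<|e'|\}$ the integrand is odd in $e'$ and contributes zero. On $\{|e|>|e'|\}$ the product of signs is one. Therefore
$$K=E\{\Delta\Delta^T\,|\partial_rb|\,1(|e|>|e'|)\}.$$
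We have $|\partial_rb|>0$ whenever $|ee'|>c\sigma^2$. Since $f>0$ and $\Delta$ has a density, $K$ is positive definite. ∎
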